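# Total, Neutral, Pairwise and Reducible Social Rankings Are Lexicographic: A Classification and Its Consequences for Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Social ranking functions turn a ranking of sets into a ranking of their elements, and they have recently been used to rank arguments. We determine all such functions, defined on all finite populations, that satisfy four structural axioms: totality, neutrality, independence of nondiscriminating sets, and invariance under removing an object that lies in all or none of the sets above the worst rank. No anonymity, additivity or monotonicity is assumed. The solutions form an explicit family of lexicographic rules with geometric weights on set sizes. Within this class, and for five standard extension-ranking semantics, we identify exactly the functions that refine skeptical and credulous acceptance. Each of the resulting argument rankings violates Independence and is $\mathrm{PP}^{\mathrm{NP}}$-hard to evaluate. A modified extension ranking restores Independence.

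## 1 Introduction

The classical semantics of abstract argumentation sort arguments into three groups: skeptically accepted, credulously accepted and rejected. Argument-ranking semantics make finer distinctions, but they need not respect these groups. Bengel et al. (2025) reconciled the two views by ranking all sets of arguments with an *extension-ranking semantics* and then applying a *social ranking function*. They showed that the outcome refines the three groups whenever the function satisfies Independence from the worst set and Pareto-efficiency. Their example of such a function is the *lexicographic excellence operator* (lex-cel).

This leaves open how much choice the method offers. Some quite different function might refine acceptance as well, and be better behaved or easier to compute. The known axiomatisations cannot settle this, since each singles out one rule by means of axioms that prescribe how sets are to be counted.

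In this paper, we classify social ranking functions without any such prescription. We call a function *regular* if it meets four conditions. It returns total preorders, and it ignores names. It compares two objects only through the ranks of the sets containing exactly one of them, in the spirit of Arrow's independence condition. Finally, it is unaffected by removing an object that lies in all or none of the sets above the worst rank.

Our main theorem lists every regular function exactly once (Section 3). Each of them counts sets, weights a set of size $s$ by $\rho^s$, and scans the ranks from the top or from the bottom. Ties may be broken by further scans of the same kind, and the limits $\rho=0$ and $\rho=\infty$ are allowed.

We then apply the classification to the admissible, complete, preferred, grounded and semi-stable extension rankings (Section 4). For each of them we prove the following.

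- A regular function refines acceptance if and only if it arises, by breaking ties, from a function satisfying the two conditions of Bengel et al.
- Every function that arises in this way, regular or not, violates Independence: adding an unconnected framework can reverse a strict preference. For regular functions, a modified extension ranking removes this defect.
- For every regular function that refines acceptance, comparing two arguments is $\mathrm{PP}^{\mathrm{NP}}$-hard. For lex-cel it is $\mathrm{PP}^{\mathrm{NP}}$-complete.

Section 5 discusses related work and Section 6 concludes. Three proofs are deferred to the appendix.

## 2 Preliminaries

**Abstract Argumentation Frameworks.** An *argumentation framework* (AF) is a finite directed graph $F=(A,R)$ of arguments and attacks (Dung 1995). For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$ and $E^-$ the set of arguments attacking $E$. Let $\mathcal F(E)$ be the set of arguments all of whose attackers lie in $E^+$.

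A set $E$ is *conflict-free* if it contains no attack. A conflict-free set is *admissible* ($ad$) if $E\subseteq\mathcal F(E)$ and *complete* ($co$) if $E=\mathcal F(E)$. A complete set is *preferred* ($pr$) if it is maximal, *grounded* ($gr$) if it is minimal, and *semi-stable* ($sst$) if $E\cup E^+$ is maximal, always with respect to inclusion among complete sets. Throughout, $\sigma$ is any of these five semantics. An argument is *skeptically accepted*, *credulously accepted* or *rejected* if it lies in all, some or none of the $\sigma$-extensions.

**Argument-ranking Semantics.** An argument-ranking semantics assigns to each AF $F$ a preorder $\succeq_F$ on its arguments. We use the following principles (Amgoud and Ben-Naim 2013; Blümel and Thimm 2022; Bengel et al. 2025).

- **$\sigma$-Compatibility.** Credulously accepted arguments are strictly above rejected ones.
- **$\sigma$-Refinement.** In addition, skeptically accepted arguments are strictly above all others.
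- **Independence.** On each connected component $F'$ of $F$, the preorders $\succeq_F$ and $\succeq_{F'}$ agree.

**Extension-ranking Semantics.** An extension-ranking semantics $\tau$ assigns to each AF a preorder $\sqsupseteq$ on $\mathcal P(A)$. It satisfies *$\sigma$-generalisation* if its maximal sets are the $\sigma$-extensions.

Following Skiba et al. (2021), put
$$CF(E)=R\cap(E\times E),\quad UD(E)=E\setminus\mathcal F(E),\quad DN(E)=\mathcal F^*(E)\setminus E,\quad UA(E)=A\setminus(E\cup E^+).$$
Here $\mathcal F^*(E)$ is the least $X\supseteq E$ with $\mathcal F(X)\setminus E^-\subseteq X$. The semantics $r\text{-}\sigma$ uses the following list of criteria.

| $\sigma$ | criteria |
|---|---|
| $ad$ | $CF,\ UD$ |
| $co$ | $CF,\ UD,\ DN$ |
| $pr$ | $CF,\ UD,\ A\setminus E$ |
| $gr$ | $CF,\ UD,\ DN,\ E$ |
| $sst$ | $CF,\ UD,\ DN,\ UA$ |

Two sets are equivalent if they agree on all criteria. We have $E\sqsupset E'$ if, at the first criterion on which they differ, the value for $E$ is a proper subset of the value for $E'$. Each $r\text{-}\sigma$ satisfies $\sigma$-generalisation. It places the admissible sets strictly above the other conflict-free sets, and these strictly above the sets with conflicts.

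## 3 Social Ranking

Fix an infinite universe $U$ of objects. A *social ranking function* $\xi$ maps each finite $S\subseteq U$ and each preorder $\sqsupseteq$ on $\mathcal P(S)$ to a preorder $\succeq$ on $S$. As in Bengel et al. (2025), $\operatorname{rank}(X)$ is the largest $k$ for which there is a chain $X_1\sqsupset\dots\sqsupset X_k=X$. We write $w$ for the largest, that is worst, rank. Their two sufficient conditions are as follows.

- **Independence from the worst set (IWS).** A strict preference $x\succ y$ persists under any preorder that keeps the ranks smaller than $w$ and gives all other sets rank at least $w$.
- **Pareto-efficiency.** If $\operatorname{rank}(Z\cup\{x\})\le\operatorname{rank}(Z\cup\{y\})$ for all $Z\subseteq S\setminus\{x,y\}$, with at least one strict inequality, then $x\succ y$.

Our classification assumes neither. A set *discriminates* $x$ and $y$ if it contains exactly one of them.

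**Definition 1.** A social ranking function is *regular* if it satisfies the following axioms.

- **Totality.** Its output is always a total preorder.
- **Neutrality.** It commutes with renaming the objects.
- **Independence of nondiscriminating sets (INDS).** For fixed $S$, the comparison of $x$ and $y$ depends only on how the ranks of the sets discriminating them are ordered.
- **Reduction.** If $d\in S$ lies in no set of rank less than $w$, then $S\setminus\{d\}$ is ranked as under the total preorder on $\mathcal P(S\setminus\{d\})$ given by $\operatorname{rank}(X)$. If $d$ lies in every such set, the same holds with $\operatorname{rank}(X\cup\{d\})$.

In words, Reduction says that an object which ruins every set, or which every set needs, has no bearing on how the others compare.

None of the axioms follows from the other three. The preorder defined by the weak inequalities in Pareto-efficiency violates only Totality. A fixed linear order on $U$ violates only Neutrality. Ranking objects by the best rank of a set containing them violates only INDS. Ranking them by the ranks of their singletons violates only Reduction.

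### 3.1 Lexicographic Schemes

Let $\lambda$ be an indeterminate. For $x,y\in S$ and $1\le k\le w$, put
$$W_k(x)=\sum_{X\ni x,\ \operatorname{rank}(X)\le k}\lambda^{|X|},\qquad D_k=W_k(x)-W_k(y).$$
Only discriminating sets contribute to $D_k$, and $D_w=0$.

For $Q\in\mathbb Q[\lambda]$ and $0<\rho<\infty$, let $Q\langle\rho\rangle=Q(\rho)$. Let $Q\langle0\rangle$ and $Q\langle\infty\rangle$ be the coefficients of the lowest and the highest power occurring in $Q$. Both are $0$ if $Q=0$.

**Definition 2.** A *scheme* $\Sigma$ is an empty, finite or infinite sequence of *steps* $(\rho_i,\varepsilon_i)$ with $\rho_i\in[0,\infty]$ and $\varepsilon_i=\pm1$. Every $\rho_i$, except that of a last step, must be a positive algebraic number. The sequence is divided into consecutive non-empty *stages*, each labelled *top-down* or *bottom-up*. A stage consisting of a single step with $\rho_i\in\{0,\infty\}$ may also be labelled *split*.

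Let $G_i=\mu_1\cdots\mu_{i-1}$, where $\mu_j$ is the minimal polynomial of $\rho_j$ over $\mathbb Q$, scaled so that $\mu_j(0)=1$. A polynomial $P$ has *index* $i$ if $P=G_iQ$ with $Q\langle\rho_i\rangle\neq0$. Its *sign* is then the sign of $\varepsilon_iQ\langle\rho_i\rangle$. A polynomial has at most one index, and we call it *null* if it has none.

**Definition 3.** The function $\xi^\Sigma$ ties $x$ and $y$ if all $D_k$ are null. Otherwise it proceeds as follows.

1. Among the non-null $D_k$, keep those whose index lies in the earliest stage that occurs.
2. If this stage is split, keep only those in which the lowest power of $\lambda$ occurs (for $\rho_i=0$), or the highest power (for $\rho_i=\infty$).
3. Take the smallest remaining $k$ if the stage is top-down, and the largest if it is bottom-up.

Then $x\succ y$ if this $D_k$ has positive sign, and $y\succ x$ otherwise.

**Example 1.** The single step $(1,+1)$ gives lex-cel when it is top-down and dual-lex when it is bottom-up (Bernardi, Lucchetti, and Moretti 2019). The single step $(0,+1)$, top-down and not split, gives $L^{(1)}$ (Algaba et al. 2021).

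Suppose that $\{x\}$, $\{y,c\}$ and $\{y,d\}$ have rank 1 and all other sets have rank 2. Then $D_1=\lambda-2\lambda^2$. A scheme starting with $(\rho,+1)$ prefers $x$ if $\rho<1/2$ and $y$ if $\rho>1/2$. For $\rho=1/2$, the second step decides if there is one.

We can now state the main result.

**Theorem 1.** *A social ranking function is regular if and only if it equals $\xi^\Sigma$ for some scheme $\Sigma$. The scheme is unique.*

### 3.2 Proof of the Classification

We begin with the easy direction.

**Lemma 1.** *Every $\xi^\Sigma$ is regular.*

*Proof.* Neutrality is clear. The outcome of Definition 3 does not change if we repeat an entry of $(D_k)$ or insert zeros, and this gives INDS. Since $G_i(0)\ne0$, it also does not change if all entries are multiplied by $\lambda$. Removing $d$ as in Reduction leaves $D_1,\dots,D_{w-1}$ unchanged or divides them all by $\lambda$. Hence Reduction holds.

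It remains to show that the output is a total preorder. Let $Q$ be the quotient of $P$ by $G_i$ under division with remainder. If $0<\rho_i<\infty$, attach to step $i$ the linear functional $P\mapsto\varepsilon_iQ(\rho_i)$. If $\rho_i=0$ or $\rho_i=\infty$, attach the coefficients of $\varepsilon_iQ$, by increasing or decreasing degree respectively. In a split stage, treat each coefficient as a stage of its own.

Only finitely many of these functionals $L$ are nonzero on polynomials of degree at most $|S|$. The first one that does not vanish on $P$ gives the index and sign of $P$. So $\xi^\Sigma$ compares the vectors with entries $L(W_k(x))$ lexicographically, where the entries are ordered by stage, then by $k$ in the direction of the stage, and then by $L$. ∎

For the converse, we first show that a regular function must count sets. An *ordering* of a rational vector space is a total preorder that is invariant under translations and positive scalars. It gives each vector a sign, which may be zero.

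Let $\mathcal S$ be the rational vector space spanned by the step functions $P\,1_{[p,q)}$, where $P\in\mathbb Q[\lambda]$ and $0\le p<q$ are rational. A map $v:\mathcal P(S)\to\mathbb Q_{\ge0}$ defines a total preorder in which larger values are better. For $x,y\in S$, put
$$\Delta_v=\sum_{X\subseteq S}\big([x\in X]-[y\in X]\big)\,\lambda^{|X|}\,1_{[0,v(X))}\in\mathcal S .$$

**Lemma 2.** *If $\xi$ is regular, there is a unique ordering of $\mathcal S$ such that:*

1. *$x\succeq y$ holds under $v$ if and only if $\Delta_v\ge0$;*
2. *multiplication by $\lambda$ preserves signs;*
3. *for every strictly increasing $\varphi:\mathbb Q_{\ge0}\to\mathbb Q_{\ge0}$, the linear map $P\,1_{[p,q)}\mapsto P\,1_{[\varphi(p),\varphi(q))}$ preserves signs.*

*Proof.* A *valuation* is a finitely supported map from the finite subsets of $U$ to $\mathbb Q_{\ge0}$. It *uses* the members of the sets in its support. Apply $\xi$ to a valuation $v$ on any finite $S$ containing the used objects. By the first half of Reduction, enlarging $S$ changes no comparison. We therefore obtain a total preorder $\succeq_v$ on $U$.

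If $f$ does not use $d$, let $d\cdot f$ have value $f(Z)$ on $Z\cup\{d\}$ for $d\notin Z$, and value $0$ on sets without $d$. Write $f\trianglerighteq g$ if $x\succeq_v y$ for $v=x\cdot f+y\cdot g$, where $x\ne y$ are unused by $f$ and $g$. By Neutrality, the choice of $x$ and $y$ does not matter.

Any valuation can be written as $v=v_0+x\cdot f+y\cdot g+x\cdot y\cdot h$, where $v_0,f,g,h$ use neither $x$ nor $y$. By INDS,
$$x\succeq_v y\iff f\trianglerighteq g.\tag{$*$}$$
Applying $(*)$ to the three pairs in $x\cdot f+y\cdot g+z\cdot h$ shows that $\trianglerighteq$ is a total preorder. Let $\approx$ be its symmetric part. We establish four properties.

*(a) Every renamed copy of $f$ is equivalent to $f$.* The copy is $\pi f$ for a permutation $\pi$ of $U$ of finite order. By Neutrality, a strict preference between $f$ and $\pi f$ would recur between $\pi^jf$ and $\pi^{j+1}f$ for all $j$. This would give a cycle.

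*(b) If $d$ is unused by $f$ and $g$, then $f\trianglerighteq g$ if and only if $d\cdot f\trianglerighteq d\cdot g$.* This is the second half of Reduction, applied to $d\cdot(x\cdot f+y\cdot g)$.

*(c) If $y$ is unused by $f,g,h$, then $f\trianglerighteq g$ if and only if $f+y\cdot h\trianglerighteq g+y\cdot h$.* Take two further unused objects $x,z$, and a copy $g'$ of $g+y\cdot h$ that avoids $x,y,z$. Put
$$v=x\cdot f+y\cdot g+z\cdot g'+x\cdot y\cdot h .$$
By $(*)$, the pair $(x,y)$ compares $f$ with $g$. The pair $(x,z)$ compares $f+y\cdot h$ with $g'$. The pair $(y,z)$ compares $g+x\cdot h$ with $g'$, which is a tie by (a). Hence $x\succeq_v y$ if and only if $x\succeq_v z$. Since $g'\approx g+y\cdot h$, this proves (c).

*(d) The class of $f$ depends only on $\Phi_f=\sum_Z\lambda^{|Z|}1_{[0,f(Z))}$.* Suppose two distinct sets in the support of $f$ intersect, and pick $y$ in exactly one of them. Write $f=f_0+y\cdot h$ with $y$ unused by $f_0$ and $h$. Let $f_0'$ be a copy of $f_0$ on new objects. By (a) and (c), $f\approx f_0'+y\cdot h$. This operation preserves sizes and values, and it lowers the number of intersecting pairs in the support. Repeating it makes the support pairwise disjoint. Such a valuation is determined up to renaming by its multiset of sizes and values, and $\Phi_f$ records this multiset. Now (d) follows from (a).

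Thus $\trianglerighteq$ induces a total preorder on the monoid $\{\Phi_f:f(\emptyset)=0\}$, which is generated by the functions $\lambda^s1_{[0,q)}$ with $s\ge1$. Adding a generator to both sides does not affect a comparison: realise it by a set of $s$ new objects and apply (c). So the comparison of $\Phi_f$ and $\Phi_g$ depends only on $\Phi_f-\Phi_g$, and we obtain a translation-invariant total preorder on the group of differences. Positive integer multiples preserve signs in this group. By (b), so does multiplication by $\lambda$.

For each $\Delta\in\mathcal S$, some $m\lambda\Delta$ with $m$ a positive integer lies in this group. Give $\Delta$ the sign of that element. This defines an ordering of $\mathcal S$ that satisfies item 2. In the notation of $(*)$ we have $\Delta_v=\Phi_{d\cdot f}-\Phi_{d\cdot g}$ for a new object $d$, so (b) gives item 1.

Every $\Delta\in\mathcal S$ has a multiple $m\lambda^2\Delta$ of the form $\Delta_v$. This gives uniqueness, and it shows that item 3 need only be checked for $\Delta_v$. The maps $v$ and $\varphi\circ v$ define the same preorder on $\mathcal P(S)$. Moreover, $\sum_X([x\in X]-[y\in X])\lambda^{|X|}=0$, so $\Delta_{\varphi\circ v}$ vanishes on $[0,\varphi(0))$. Hence $\Delta_{\varphi\circ v}$ is the image of $\Delta_v$, and the two have the same sign. ∎

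By item 3, the sign of $P\,1_I$ does not depend on the interval $I$. This defines an ordering of $\mathbb Q[\lambda]$. In either space, let $|u|$ be a nonnegative one of $u$ and $-u$. Write $u\gg u'$ if $|u|>m|u'|$ for all $m\in\mathbb N$. Two vectors of nonzero sign are *commensurable* if neither dominates the other in this sense.

**Lemma 3.** *The polynomials of nonzero sign fall into linearly ordered blocks, each with a direction, such that for disjoint intervals $I,J$:*

1. *if $P$ lies in a stronger block than $Q$, then $P\,1_I\gg Q\,1_J$;*
2. *within a top-down block the term on the higher interval dominates, and within a bottom-up block the term on the lower interval dominates.*

*If $Q$ lies in a stronger block than $P$, then $Q\gg P$. Multiplication by $\lambda$ preserves the comparison of blocks and their directions.*

*Proof.* Let $P,Q>0$, and fix which of $I$ and $J$ is higher. By item 3 of Lemma 2, the sign of $P\,1_I-Q\,1_J$ is the same for all such $I,J$ that are separated by a gap.

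Suppose this sign is nonnegative, and let $I,J$ be any disjoint intervals in the given order. For each $m$, the interval $I$ contains $m+1$ disjoint subintervals separated from $J$ by a gap. Hence $P\,1_I\ge(m+1)Q\,1_J$ for all $m$, so $P\,1_I\gg Q\,1_J$. If the sign is negative, subdividing $J$ gives $Q\,1_J\gg P\,1_I$. Thus one term always dominates, and which one depends only on $P$, $Q$ and the order of the intervals. Negative polynomials are handled through their absolute values.

Say that $P$ *reaches* $Q$ if $P\,1_I\gg Q\,1_J$ for some disjoint $I,J$. This relation is total. It is also transitive, because two such dominations can be realised with a common middle interval and disjoint outer intervals. Let the blocks be its equivalence classes. Item 1 follows.

If $P$ and $Q$ share a block, each dominates in one of the two orders. So either the higher interval always wins for this pair, or the lower one always does. In the first case, three descending intervals give $P\,1_I\gg Q\,1_J\gg P\,1_K$. Hence the higher interval also wins for the pair $(P,P)$, and likewise for $(Q,Q)$. The second case is symmetric. The direction is therefore constant on a block, which is item 2.

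Next, suppose $|Q|\le m|P|$ for some $m$. Choose disjoint $I,J$ with $Q\,1_I\gg Q\,1_J$. Then $P\,1_I\gg Q\,1_J$, so $Q$ does not lie in a stronger block than $P$. The last claim follows from item 2 of Lemma 2. ∎

*Proof of Theorem 1.* Let $\xi$ be regular. We read off the steps from the ordering of $\mathbb Q[\lambda]$, starting with $G_1=1$. If $G_i$ has sign zero, then so do all its multiples, and we stop after $i-1$ steps. Otherwise let $\varepsilon_i$ be its sign, put $H=\varepsilon_iG_i$, and define
$$\rho_i=\sup\{q\in\mathbb Q_{\ge0}:qH<\lambda H\}.$$

Suppose $0<\rho_i<\infty$. For rationals $0<q<\rho_i<q'$, invariance under $\lambda$ gives $q^jH\le\lambda^jH\le q'^jH$ for all $j$. Letting $q$ and $q'$ approach $\rho_i$, we obtain $rH<QH<r'H$ for every polynomial $Q$ and all rationals $r<Q(\rho_i)<r'$. So if $Q(\rho_i)\ne0$, then $QH$ has the sign of $Q(\rho_i)$ and is commensurable with $H$. If $Q(\rho_i)=0$, then $H\gg QH$. We stop if $\rho_i$ is transcendental, and otherwise continue with $G_{i+1}=G_i\mu_i$.

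If $\rho_i=0$, then $\lambda^jH\gg\lambda^{j+1}H$ for all $j$. If $\rho_i=\infty$, the reverse holds. In both cases, a nonzero $QH$ has the sign of $Q\langle\rho_i\rangle$ and is commensurable with $\lambda^jH$, where $j$ is the lowest or the highest exponent in $Q$ respectively. We stop.

The signs now agree with those defined by the steps. The commensurability classes are the sets of polynomials of a given index, in decreasing order of magnitude. The only exception is a last step with $\rho_i\in\{0,\infty\}$, which has one class for each $\lambda^jH$. By Lemma 3, blocks are unions of consecutive classes.

Consider such a last step. If $H$ and $\lambda H$ share a block, then all $\lambda^jH$ do. Otherwise the $\lambda^jH$ lie in pairwise distinct blocks with a common direction. In that case none of them shares a block with an earlier $G_l$. Indeed, $G_l$ and $\lambda G_l$ are commensurable, so a block containing $G_l$ and $\lambda^jH$ would also contain $\lambda^{j+1}H$. We then make the last step a split stage. All other blocks become ordinary stages. This defines a scheme $\Sigma$.

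Given any preorder, put $v(X)=w-\operatorname{rank}(X)$. By INDS and Lemma 2, the comparison of $x$ and $y$ is given by the sign of
$$\Delta_v=\sum_{k<w}D_k\,1_{[w-k-1,\;w-k)} .$$
If some summand has nonzero sign, then by Lemma 3 one summand dominates all others, and it is the one selected in Definition 3. Hence $\xi=\xi^\Sigma$.

Finally, $\xi$ determines the ordering in Lemma 2. If $\xi=\xi^{\Sigma'}$, that ordering is given by Definition 3 for $\Sigma'$, and the construction above returns the steps, stages and labels of $\Sigma'$. So the scheme is unique. ∎

When no two sets are tied, a single discriminating set or pair of sets dictates the outcome.

**Corollary 1.** *On linear orders over $\mathcal P(S)$, every regular and Pareto-efficient function coincides with one of four rules. These rank $x$ above $y$ if, respectively, (a) the best discriminating set contains $x$; (b) the worst one contains $y$; (c) $\{x\}\sqsupset\{y\}$; (d) $S\setminus\{y\}\sqsupset S\setminus\{x\}$.*

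*Proof.* Pareto-efficiency forces $\Sigma$ to be non-empty with $\varepsilon_1=+1$. The first and the last nonzero $D_k$ are monomials, so they have index 1. This gives (a) or (b) if the first stage is not split. If it is split, the coefficient of $\lambda$ or of $\lambda^{|S|-1}$ decides, which gives (c) or (d). ∎

## 4 Argument-ranking Semantics from Regular Social Rankings

Let $\xi_\tau$ be the argument-ranking semantics obtained by applying $\xi$ to the extension ranking $\tau$. We use the following result.

**Fact** (Bengel et al. 2025, Theorems 2 and 3). *If $\tau$ satisfies $\sigma$-generalisation and $\xi$ satisfies IWS and Pareto-efficiency, then $\xi_\tau$ satisfies $\sigma$-Refinement.*

### 4.1 Frameworks with Computable Ranks

To go beyond the top rank, we need frameworks whose lower ranks we can control. The *core* of a set $E$ consists of its members that take part in an attack inside $E$. Thus $CF(E)\subseteq CF(E')$ holds exactly if the core of $E$ is contained in the core of $E'$.

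Fix $r\text{-}\sigma$. Let $[C]$ be the class of sets with core $C$, and let $\operatorname{ht}(C)$ be the number of sets in a longest strict chain in $[C]$. Let $\beta(C)$ be the maximum of $\operatorname{ht}(C_1)+\dots+\operatorname{ht}(C_j)$ over chains of cores $C_1\subsetneq\dots\subsetneq C_j\subsetneq C$ with $j\ge0$. Since $CF$ is the first criterion, every $E\in[C]$ satisfies
$$\operatorname{rank}(E)=\beta(C)+(\text{rank of }E\text{ within }[C]).\tag{1}$$

**Definition 4.** Let $\Gamma$ be an undirected graph on $V$, possibly with loops, and let $\mathcal K\subseteq\mathcal P(V)$. The AF $F(\Gamma,\mathcal K)$ has a mutual attack for each edge and a self-attack for each loop. For each $K\in\mathcal K$ it has a further argument $o_K$, which attacks all arguments, itself included, and is attacked by the members of $K$. A set $E\subseteq V$ is *covering* if it meets every $K\in\mathcal K$.

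A covering set has $UD(E)=\emptyset$, and every other $E\subseteq V$ has $UD(E)=E$. A set containing some $o_K$ is its own core and is alone in its class.

### 4.2 Necessary and Sufficient Conditions for Refinement

**Theorem 2.** *Let $\xi=\xi^\Sigma$ be regular and $\sigma\in\{ad,co,pr,gr,sst\}$. The following are equivalent.*

1. *$\xi_{r\text{-}\sigma}$ satisfies $\sigma$-Refinement.*
2. *$\xi_{r\text{-}\sigma}$ satisfies $\sigma$-Compatibility.*
3. *$\Sigma$ is non-empty, $\varepsilon_1=+1$, and the first stage is top-down and not split.*
4. *$\xi$ keeps all strict preferences of some function that satisfies IWS and Pareto-efficiency.*

*Proof.* The Fact gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate.

For $3\Rightarrow4$, consider the scheme formed by the first stage alone. Its strict preferences are kept by $\xi$. It decides by the first non-null $D_k$. This $k$ is smaller than $w$, so IWS holds. Under the hypothesis of Pareto-efficiency, all $D_k$ have nonnegative coefficients and some $D_k$ is nonzero. Every nonzero polynomial with nonnegative coefficients has index 1 and positive sign, so $x\succ y$.

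For $2\Rightarrow3$ we use four frameworks. In each of them, $a$ is credulously accepted and $b$ is rejected, so $a\succ b$ is required. The polynomials $D_k$ compare $a$ with $b$.

First take the single attack $(a,b)$. Every $D_k$ is $0$ or $\lambda$. Hence $\Sigma$ is non-empty and $\varepsilon_1=+1$.

Next take the attacks $(a,b)$ and $(a,c)$. The discriminating sets are $\{a\},\{b\},\{b,c\},\{a,c\}$, and only the last one has a conflict. So the last nonzero $D_k$ is $-\lambda^2$, and the coefficient of $\lambda^2$ is never positive. We would get $b\succ a$ if the first stage were bottom-up and not split, or if it were split with $\rho_1=\infty$.

It remains to exclude a split first stage with $\rho_1=0$. For $\sigma\neq ad$, take the attacks $(p,c),(c,a),(p,b),(q,b)$. The only complete extension is $\{p,q,a\}$. Let $h$ be the largest rank of an admissible set. The only conflict-free set with $UD(E)=\{b\}$ is $\{b\}$, so $\{b\}$ has rank $h+1$. The sets $\{a\}$ and $\{a,q\}$ both have $UD(E)=\{a\}$. The second is larger, and
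$$DN(\{a,q\})=\{p\}\subsetneq\{p,q\}=DN(\{a\}).$$
Hence $\{a,q\}\sqsupset\{a\}$ under all four semantics, and $\{a\}$ has rank at least $h+2$. The coefficient of $\lambda$ in $D_k$ is thus never positive and sometimes negative. The split stage would give $b\succ a$.

For $\sigma=ad$, take $F(\Gamma,\mathcal K)$ with vertices $a,b,c,p,q$, edges $ab$ and $ac$, and $\mathcal K=\{\{a\},\{p\},\{q\}\}$. The admissible sets are $\emptyset$ and $\{a,p,q\}$. Every other conflict-free set $E$ has rank $|E|+1$. So $Z\cup\{a\}$ and $Z\cup\{b\}$ have equal rank for $Z=\emptyset,\{p\},\{q\}$. By (1), they also have equal rank for $Z=\{o_K\}$. However, $\{b,c\}$ is conflict-free and $\{a,c\}$ is not. The coefficient of $\lambda$ therefore always vanishes, while that of $\lambda^2$ is never positive and sometimes negative. Again the split stage would give $b\succ a$. ∎

Conditions 3 and 4 do not mention $\sigma$. A regular function thus refines acceptance for all five semantics or for none.

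### 4.3 Independence

We now construct frameworks in which two arguments are indistinguishable down to a prescribed rank. Suppose $a$ and $b$ form a connected component of $\Gamma$ with one edge and no loops. Let $\mathcal M$ be a non-empty family of non-empty sets of looped vertices such that:

- **(T1)** every covering set contains a member of $\mathcal M$;
- **(T2)** for each $C\in\mathcal M$, every unlooped vertex other than $a,b$ has a neighbour in $C$, and exactly one of $C\cup\{a\}$ and $C\cup\{b\}$ is covering.

Let $F_0=F(\Gamma,\mathcal K)$. For $g\ge1$, let $F_g$ be the disjoint union of $F_0$ and $F(\Gamma',\{\emptyset\})$, where $\Gamma'$ has $g$ vertices and no edges or loops.

**Lemma 4.** *Consider $r\text{-}\sigma$ on $F_g$, and let $\beta^*=\min_{C\in\mathcal M}\beta(C)$.*

1. *Let $C$ be a set of looped vertices of $\Gamma$ that contains no member of $\mathcal M$. Then $\operatorname{ht}(C)=2+g+\alpha(C)$. Here $\alpha(C)$ is the largest size of an independent set of unlooped vertices of $\Gamma$, other than $a,b$, that have no neighbour in $C$.*
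2. *Replace all ranks above $\beta^*+2$ by $\beta^*+2$, and let $a,b\notin Z$. Then $Z\cup\{a\}$ and $Z\cup\{b\}$ have the same value unless $Z\in\mathcal M$ and $\beta(Z)=\beta^*$. In that case, the covering one has value $\beta^*+1$ and the other has value $\beta^*+2$.*

The next theorem does not require regularity.

**Theorem 3.** *Let $\sigma\in\{ad,co,pr,gr,sst\}$. If $\xi$ keeps all strict preferences of a function satisfying IWS and Pareto-efficiency, then $\xi_{r\text{-}\sigma}$ violates Independence. In particular, there is no regular $\xi$ for which $\xi_{r\text{-}\sigma}$ satisfies both $\sigma$-Compatibility and Independence.*

*Proof.* Let $C_a=\{t_1,t_2,t_3\}$ and $C_b=\{s_1,s_2\}$ consist of looped vertices. Add the edge $ab$ and three further unlooped vertices, each adjacent to $s_2,t_1,t_2,t_3$. Let $\mathcal K$ consist of all pairs with one element in $C_a\cup\{a\}$ and one in $C_b\cup\{b\}$. A set is covering exactly if it contains one of these two sets. So $\mathcal M=\{C_a,C_b\}$ satisfies (T1) and (T2).

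By Lemma 4, the cores $\emptyset$ and $\{s_1\}$ have height $5+g$. All other proper subsets of $C_a$ and $C_b$ have height $2+g$. Therefore
$$\beta(C_a)=9+3g,\qquad\beta(C_b)=10+2g .$$
The unique minimiser is $C_a$ for $g=0$ and $C_b$ for $g=2$.

Apply Pareto-efficiency to the total preorder given by the truncated ranks of Lemma 4, and then apply IWS. This gives $a\succ b$ in $F_0$ and $b\succ a$ in $F_2$. But $F_0$ is a connected component of $F_2$. The second claim now follows from Theorem 2. ∎

The cause is that ranks in $r\text{-}\sigma$ do not add up over connected components. This can be repaired by measuring each criterion separately. Let $\gamma_1,\dots,\gamma_m$ be the criteria of $r\text{-}\sigma$. Let $\ell_j(E)$ be the largest $n$ for which there is a chain
$$\gamma_j(E_0)\subsetneq\dots\subsetneq\gamma_j(E_n)=\gamma_j(E)$$
in which all $E_i$ agree with $E$ on $\gamma_1,\dots,\gamma_{j-1}$. The semantics $\ell\text{-}\sigma$ compares the vectors $\ell(E)=(\ell_1(E),\dots,\ell_m(E))$ lexicographically, with smaller vectors being better.

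**Proposition 1.** *The semantics $\ell\text{-}\sigma$ keeps all strict preferences of $r\text{-}\sigma$. If a regular $\xi$ satisfies the conditions of Theorem 2, then $\xi_{\ell\text{-}\sigma}$ satisfies $\sigma$-Refinement and Independence.*

### 4.4 Computational Complexity

Finally, the classification gives a lower bound that no choice of regular refining function can avoid.

**Theorem 4.** *Let $\sigma\in\{ad,co,pr,gr,sst\}$, and let $\xi$ be regular with $\xi_{r\text{-}\sigma}$ satisfying $\sigma$-Compatibility. Given $F$, $a$ and $b$, deciding whether $a\succeq_F b$ under $\xi_{r\text{-}\sigma}$ is $\mathrm{PP}^{\mathrm{NP}}$-hard under polynomial-time many-one reductions. For lex-cel, the problem is $\mathrm{PP}^{\mathrm{NP}}$-complete.*

This includes the grounded semantics, for which acceptance itself is decidable in polynomial time.

## 5 Related Work

The closest work is that of Bengel et al. (2025). Besides the Fact above, they show that their Dominating set axiom is necessary on preorders realisable under the conflict-free and admissible rankings. They leave the principles satisfied by lex-cel for future work. For regular functions, Theorem 2 gives a converse to their sufficient conditions, and it constrains the function on all preorders.

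Moretti and Öztürk (2017) obtain impossibility and dictatorship results when only comparisons between $Z\cup\{x\}$ and $Z\cup\{y\}$ may be used. Individual lexicographic rules are characterised by Bernardi, Lucchetti, and Moretti (2019), Algaba et al. (2021), Suzuki and Horita (2024), Aleandri, Fritz, and Moretti (2025), and Suzuki, Aleandri, and Moretti (2026). These characterisations use a form of coalitional anonymity together with IWS, a variant of it, or a consistency axiom. In Lemma 2, anonymity among sets of equal size and additivity are derived. On the other hand, those results hold for a fixed population and ours needs a variable one, so Theorem 1 does not formally imply them.

INDS is part of the coalitional anonymity axiom of Bernardi et al. We take its name from Suzuki (2026), who studies the aggregation of several coalitional rankings. Fritz and Moretti (2026) give exponential-time formulas for lex-cel and $L^{(1)}$ on compactly represented monotonic rankings.

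Several ideas in Section 3 come from social choice theory. Rubinstein (1980) showed that independence and transitivity, with symmetry and responsiveness, force counting in tournaments. Passing from counts to an ordered vector space follows Smith (1973). That ordinal comparability and separability lead to lexicographic rules goes back to Hammond (1976) and d'Aspremont and Gevers (1977). Geometric weights arise from shift invariance as in Koopmans (1960), and the analysis of orderings of $\mathbb Q[\lambda]$ uses standard arguments about Archimedean classes.

## 6 Conclusion

We have determined all social ranking functions that satisfy Totality, Neutrality, INDS and Reduction. Within this class, and for the five extension rankings considered, refining acceptance forces a size-weighted lex-cel, possibly followed by tie-breaking. It also forces $\mathrm{PP}^{\mathrm{NP}}$-hardness and the failure of Independence. The latter can be repaired by changing the extension ranking.

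Our classification does not cover functions that violate Reduction, such as the singleton approach, or functions defined only for one population. Extending it to these cases remains open.

## References

Aleandri, M.; Fritz, F.; and Moretti, S. 2025. Desirability and social ranking. *Social Choice and Welfare* 65(3).

Algaba, E.; Moretti, S.; Rémila, E.; and Solal, P. 2021. Lexicographic solutions for coalitional rankings. *Social Choice and Welfare* 57(4).

Amgoud, L.; and Ben-Naim, J. 2013. Ranking-based semantics for argumentation frameworks. In *SUM*.

Bengel, L.; Buraglio, G.; Maly, J.; and Skiba, K. 2025. An extension-based argument-ranking semantics: Social rankings in abstract argumentation. In *AAAI*. Long version: arXiv:2412.13632.

Bernardi, G.; Lucchetti, R.; and Moretti, S. 2019. Ranking objects from a preference relation over their subsets. *Social Choice and Welfare* 52(4).

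Blümel, L.; and Thimm, M. 2022. A ranking semantics for abstract argumentation based on serialisability. In *COMMA*.

d'Aspremont, C.; and Gevers, L. 1977. Equity and the informational basis of collective choice. *Review of Economic Studies* 44(2).

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2).

Fritz, F.; and Moretti, S. 2026. Lexicographic social ranking on monotonic coalitional rankings. arXiv:2608.24596.

Hammond, P. J. 1976. Equity, Arrow's conditions, and Rawls' difference principle. *Econometrica* 44(4).

Koopmans, T. C. 1960. Stationary ordinal utility and impatience. *Econometrica* 28(2).

Moretti, S.; and Öztürk, M. 2017. Some axiomatic and algorithmic perspectives on the social ranking problem. In *ADT*.

Rubinstein, A. 1980. Ranking the participants in a tournament. *SIAM Journal on Applied Mathematics* 38(1).

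Skiba, K.; Rienstra, T.; Thimm, M.; Heyninck, J.; and Kern-Isberner, G. 2021. Ranking extensions in abstract argumentation. In *IJCAI*.

Smith, J. H. 1973. Aggregation of preferences with variable electorate. *Econometrica* 41(6).

Suzuki, T. 2026. Aggregating rankings of coalitions to rank individuals. arXiv:2611.19021.

Suzuki, T.; Aleandri, M.; and Moretti, S. 2026. Consistencies in social ranking. arXiv:2603.17578.

Suzuki, T.; and Horita, M. 2024. Consistent social ranking solutions. *Social Choice and Welfare* 62.

Torán, J. 1991. Complexity classes defined by counting quantifiers. *Journal of the ACM* 38(3).

## Appendix

### Proof of Lemma 4

Call a core $C$ of $F_g$ *critical* if, for some $E\in[C]$, the part of $E$ in $F_0$ is a covering subset of $V$. Looped vertices of $E$ belong to its core. By (T1), a critical core therefore contains a member of $\mathcal M$.

Let $C$ be non-critical. In each component of $F_g$, there are two possibilities for the parts of the sets in $[C]$. Either they contain some $o_K$ and are all equal, or they are all entirely undefended. So within $[C]$ we have $UD(E)\subseteq UD(E')$ if and only if $E\subseteq E'$. No later criterion is consulted, and $[C]$ is ordered by inclusion, with smaller sets being better.

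For $C$ as in item 1, the class consists of the sets $C\cup I$, where $I$ is an independent set of unlooped vertices with no neighbour in $C$. A largest such $I$ contains one of $a,b$, the $g$ vertices of $\Gamma'$, and $\alpha(C)$ further vertices. This proves item 1.

The transposition of $a$ and $b$ preserves the underlying undirected graph of $F_g$. It therefore permutes the cores and their classes. A core that it moves contains exactly one of $a,b$. Such a core contains some $o_K$ of $F_0$, so it is non-critical. Hence the transposition fixes every critical core, and it maps non-critical classes isomorphically onto non-critical classes. It follows that it preserves $\operatorname{ht}$ and $\beta$. By (1), it preserves the rank of every set with a non-critical core.

Now suppose that $Z\cup\{a\}$ has a critical core $C$. Then $Z\cup\{b\}$ has the same core. The function $\beta$ is strictly increasing under inclusion. So all sets in $[C]$ have rank at least $\beta^*+2$, unless $C\in\mathcal M$ and $\beta(C)=\beta^*$.

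In that remaining case, (T2) shows that the part in $F_0$ of any set in $[C]$ is $C$, $C\cup\{a\}$ or $C\cup\{b\}$. Exactly one set in $[C]$ has no undefended member, namely the covering one of $C\cup\{a\}$ and $C\cup\{b\}$. This set has rank $\beta^*+1$, and all other sets in $[C]$ are strictly worse. This proves item 2. ∎

### Proof of Proposition 1

Suppose $E\sqsupset E'$ in $r\text{-}\sigma$, with the first difference at $\gamma_j$. Then $\ell_i(E)=\ell_i(E')$ for $i<j$, and $\ell_j(E)<\ell_j(E')$. This proves the first claim. Moreover, $\ell(E)=0$ holds exactly if $E$ is maximal in $r\text{-}\sigma$. So $\ell\text{-}\sigma$ satisfies $\sigma$-generalisation. Refinement follows from condition 4 of Theorem 2 and the Fact.

Let $F$ be the disjoint union of $F'$ and $F''$. Each criterion is computed separately in the two parts. The values of $\gamma_j$ on the sets with prescribed earlier criteria therefore form a product of two partial orders. Lengths of longest chains add in such a product. Hence $\ell(E'\cup E'')=\ell(E')+\ell(E'')$, where the two summands are computed in $F'$ and $F''$.

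Let $a,b$ lie in $F'$, and let $v$ be a map to $\mathbb Q_{\ge0}$ that represents $\ell\text{-}\sigma$ on $F$. For each fixed $E''$, the map $v_{E''}(E')=v(E'\cup E'')$ represents $\ell\text{-}\sigma$ on $F'$. For the pair $a,b$ we have
$$\Delta_v=\sum_{E''}\lambda^{|E''|}\Delta_{v_{E''}} .$$
By Lemma 2, every summand has the sign given by the comparison of $a$ and $b$ in $F'$. So does the sum, which proves Independence. ∎

### Proof of Theorem 4

*Hardness.* Let $L\in\mathrm{PP}^{\mathrm{NP}}$. By Torán (1991), there are $B\in\mathrm{NP}$, a polynomial $p$ and a polynomial-time function $f$ such that $z\in L$ if and only if at least $f(z)$ strings $u\in\{0,1\}^{p(|z|)}$ satisfy $(z,u)\in B$.

Fix $z$, and write $p$ and $f$ for the two values. We may assume $1\le f\le2^p$, as the answer is immediate otherwise. Let $N$ be the number of $u$ with $(z,u)\notin B$, and put $N'=2(2^p-f)+1$. Then $N'\ne2N$, and $z\in L$ if and only if $N'>2N$.

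Let $n=p+2$. Call an assignment to $x_1,\dots,x_n$ *bad* in either of the following cases:

- $x_1$ is true and the binary number $x_2\dots x_n$ is less than $N'$;
- $x_1$ is false and $(z,x_3\dots x_n)\notin B$.

There are $N'$ bad assignments of the first kind and $2N$ of the second. By Cook's theorem, we can construct in polynomial time a CNF $\psi$, with auxiliary variables, such that an assignment to the $x_i$ extends to a model of $\psi$ exactly if it is not bad.

Introduce further auxiliary variables $y_1,\dots,y_n$. Append $y_1\vee\dots\vee y_n$ to every clause, and then add the clauses $\neg y_i\vee x_i$ and $\neg y_i\vee\neg x_i$ for all $i$. These force every $y_i$ to be false, so the stated property of $\psi$ is retained. Let $m$ be the resulting number of clauses.

The graph $\Gamma$ extends the standard reduction from satisfiability to independent set. Its looped vertices are the $2n$ literals $x_i,\neg x_i$ and a vertex $t$. Its unlooped vertices are $a$, $b$, one vertex for each literal occurrence in $\psi$, and $m-1$ *fillers*. The edges join:

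- $a$ and $b$;
- any two occurrences in the same clause;
- complementary occurrences of an auxiliary variable;
- each looped literal and every occurrence of its complement;
- each filler and every occurrence;
- $t$ and every occurrence and filler.

Let $\mathcal K$ consist of $\{t\}$, $\{a,\neg x_1\}$, $\{b,x_1\}$ and all $\{x_i,\neg x_i\}$. Identify assignments with sets of looped literals, and let $\mathcal M$ consist of the sets $C\cup\{t\}$ with $C$ a full assignment. Then (T1) and (T2) hold. The covering set in (T2) contains $a$ if $x_1\in C$, and it contains $b$ otherwise. We apply Lemma 4 with $g=0$.

For every partial or full assignment $C$, the fillers and the clause cliques give $\alpha(C)\in\{m-1,m\}$. If $C$ is full, then $\alpha(C)=m-1$ exactly if $C$ is bad. If $C$ leaves some $x_i$ open, then $\alpha(C)=m$. To see this, choose $y_i$ in every original clause, choose $x_i$ and $\neg x_i$ in the two added clauses for $i$, and choose $\neg y_j$ in the remaining clauses.

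Now let $C$ be full. A chain of proper subsets of $C\cup\{t\}$ has at most $n+1$ members. A maximal chain ending in $C$ has total height $n(m+2)+\alpha(C)+2$. Every other maximal chain has a member containing $t$, of height 2, so its total is at most $n(m+2)+2$. Therefore
$$\beta(C\cup\{t\})=n(m+2)+\alpha(C)+2 .$$
Bad assignments exist because $N'\ge1$, and they are exactly the minimisers. By Lemma 4, $D_k=0$ for $k\le\beta^*$, and
$$D_{\beta^*+1}=(N'-2N)\,\lambda^{n+2}.$$
By condition 3 of Theorem 2, this term decides the comparison. So $a\succeq b$ holds in $F(\Gamma,\mathcal K)$ if and only if $z\in L$.

*Membership for lex-cel.* Along a strict chain of $r\text{-}\sigma$, the vector of cardinalities of the criteria increases lexicographically. All ranks are therefore at most $M=(|A|^2+1)(|A|+1)^3$. Two sets can be compared in polynomial time, so deciding $\operatorname{rank}(E)\ge k$ is in NP. Ranks can thus be computed in polynomial time with an NP oracle.

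Under lex-cel, $a\succeq b$ holds exactly if
$$\sum_{E\ni a}2^{(|A|+1)(M-\operatorname{rank}(E))}\ \ge\ \sum_{E\ni b}2^{(|A|+1)(M-\operatorname{rank}(E))},$$
because one set of a given rank outweighs all sets of worse rank together. Both sides are $\#\mathrm P^{\mathrm{NP}}$ functions, so the comparison lies in $\mathrm{PP}^{\mathrm{NP}}$. ∎
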